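\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PTV}{\mathrm{P}_{\mathrm{TV}}}

\begin{document}
\title{How Many Point Sources Can Total Variation Minimization Resolve in High Dimension?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of point sources in $[0,1]^d$ from their $N=(2f_c+1)^d$ Fourier coefficients in the integer cube $[-f_c,f_c]^d$ by Total Variation (TV) minimization. Call a support resolvable if recovery is exact for all complex amplitudes. Supports with max-norm separation at least $1/f_c$, the kind treated by tensor-product certificates, have fewer than $2^{-d}N$ points. We prove that the largest resolvable support has $N/(d\log d)$ points up to absolute constant factors, for all $d\ge2$ and $f_c\ge1$. The lower bound is an existence result, and it improves on a regular grid only when $d$ is large. The upper bound has a strong form: for fixed $\varepsilon>0$ and large $d$, on every support with at least $(1+\varepsilon)N/(d\log d)$ points, recovery fails for all but an exponentially small fraction of the real sign patterns.
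\end{abstract}

\section{Introduction}
Super-resolution is the task of locating point sources from the low end of their spectrum. A source often has several coordinates, such as two angles in array processing, or angle, delay and Doppler shift in radar. With $d$ coordinates and cut-off frequency $f_c$, one collects $N=(2f_c+1)^d$ measurements. Since this cost grows quickly with $d$, it matters how many sources the measurements can resolve.

Cand\`es and Fernandez-Granda \cite{CFG} proved that TV minimization is exact in one dimension at separation $2/f_c$, for large $f_c$. Fernandez-Granda \cite{FG} lowered the constant to $1.26$ with a product of Dirichlet kernels. Valiulahi, Daei, Haddadi and Parvaresh \cite{VDHP} tensorized that kernel to give a two-dimensional guarantee at max-norm separation $1.68/f_c$, and they plotted the success rate against both the separation and the number of sources. For $r$ sources in dimension $d$, Poon, Keriven and Peyr\'e \cite{PKP} used a tensorized kernel at separation of order $\sqrt d\,r^{1/4}/f_c$. Prony's method is known to succeed at separation of order $(\log d)/f_c$ \cite{KMPO}.

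Guarantees of this form share a limitation. For TV minimization the separation constant cannot be asymptotically smaller than $1$, even for sources on a coordinate axis \cite{FD}. A set with max-norm separation $1/f_c$ has at most $f_c^d<2^{-d}N$ points. So each tensorization at least halves the number of certified sources per measurement, however well the kernel is tuned. We ask whether this loss belongs to TV minimization itself: \emph{how large can a support be if every signal on it is recovered?}

The results we know that avoid a separation condition do not answer this question. The guarantee of \cite{KR} is for positive sources and uses a number of samples per axis proportional to the number of sources. The results of \cite{Tropp,CP} allow many sources, but they concern random signs in finite incoherent dictionaries. Random multivariate Vandermonde matrices have a Marchenko--Pastur spectrum as $d\to\infty$ \cite{NCV}, but this gives no pointwise control of a dual certificate.

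We show that the answer is $N/(d\log d)$, up to absolute constants and uniformly in $f_c$. The exponential loss is therefore avoidable. On the other hand, the count $N/(d+1)$ suggested by the number of parameters of a real source is not attainable for large $d$.

The logarithm has a heuristic explanation. A cell of volume $1/N$ contains about $d^{d/2}$ weakly correlated source positions; a similar entropy appears for product states \cite{AS}. For Gaussian measurements, the Donoho--Tanner threshold \cite{DT} would then be $N\approx2r\log d^{d/2}=rd\log d$. Our converse proves that this many Fourier measurements are necessary, with the same leading constant, for every support.

Section \ref{sec.form} sets up the problem. Section \ref{sec.tv} states the results and describes the certificate, and Section \ref{sec.concl} lists what remains open. The proofs are in the appendices.

\textbf{Notation}. We write $|\cdot|$ for modulus, Euclidean length or cardinality, and $\|\cdot\|$ for a Hilbert space norm or an operator norm. Points of $\T^d=\R^d/\mathbb Z^d$ are represented in $[-1/2,1/2]^d$ when lengths are taken. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between lines. The symbol $o(1)$ refers to $d\to\infty$ and is uniform in $f_c$ and in the support.

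\section{Problem Formulation}\label{sec.form}
Let $f_c\ge1$ be an integer, $n=2f_c+1$, $J=\{-f_c,\dots,f_c\}^d$ and $N=n^d$. The signal is a measure $x=\sum_{s\in T}x_s\delta_s$, where $T\subset\T^d$ is finite and $x_s\in\C$. We observe
\[
(\mathcal Fx)_k=\int_{\T^d}e^{-2\pi\mathrm i\langle k,t\rangle}\,x(dt),\qquad k\in J,
\]
and solve, over complex measures $\nu$ on $\T^d$,
\[
\PTV:\qquad\min_\nu\|\nu\|_{\mathrm{TV}}\quad\text{subject to}\quad\mathcal F\nu=\mathcal Fx .
\]
Let $\cP$ be the space of trigonometric polynomials with frequencies in $J$. By the Hahn--Banach theorem, $x$ solves $\PTV$ if and only if some $Q\in\cP$ with $\|Q\|_\infty\le1$ equals $x_s/|x_s|$ wherever $x_s\ne0$. For real $x$, the polynomial $Q$ can be taken real.

\section{Total Variation Minimization for $d$-D Sources}\label{sec.tv}
\begin{defn}
A finite set $T\subset\T^d$ is \emph{resolvable} if every complex measure supported in $T$ is the unique solution of $\PTV$ for its own data. The largest cardinality of a resolvable set is denoted by $M(d,f_c)$.
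\end{defn}

\begin{thm}\label{thm.main}
There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $f_c\ge1$,
\[
c\,\frac{N}{d\log d}\le M(d,f_c)\le C\,\frac{N}{d\log d}.
\]
\end{thm}

The upper bound is not caused by a few exceptional sign patterns.

\begin{thm}\label{thm.conv}
Let $0<\varepsilon\le1$, $d\ge d_0(\varepsilon)$ and $f_c\ge1$. Let $T\subset\T^d$ be any finite set with $|T|\ge(1+\varepsilon)N/(d\log d)$, and let $v$ be uniform on $\{\pm1\}^T$. With probability at least
\[
1-\exp\Big(-\frac{\varepsilon^2N}{50\,d\log d}\Big),
\]
no measure with support $T$ and signs $v$ is a solution of $\PTV$.
\end{thm}

Bounded dimensions are covered by an elementary estimate.

\begin{prop}\label{prop.small}
For all $d,f_c\ge1$ we have $f_c^d\le M(d,f_c)\le(N+dn^{d-1})/(d+1)$.
\end{prop}

Theorem \ref{thm.conv} is proved in Appendix \ref{app.conv}, and Proposition \ref{prop.small} in Appendix \ref{app.small}.

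\subsection{Uniqueness Guarantee}
The lower bound rests on the following certificates, whose existence is proved in Appendix \ref{app.prop}.

\begin{prop}\label{prop.main}
Let $d$ exceed an absolute constant, and let $f_c\ge1$. There is a set $S\subset\T^d$ with $|S|\ge cN/(d\log d)$ and the following property. For every $v\in\C^S$ with unimodular entries, some $Q\in\cP$ satisfies
\begin{align}
Q(s)&=v_s,&&s\in S,\label{c1}\\
|Q(t)|&\le1-\tfrac1{20}\min\{1,\,n^2\operatorname{dist}(t,S)^2\},&&t\in\T^d,\label{c2}
\end{align}
where the distance is Euclidean.
\end{prop}

\begin{IEEEproof}[Proof of Theorem \ref{thm.main}]
Let $x$ be supported in $S$. Choose $v$ to agree with its signs, and let $\nu$ solve $\PTV$. Then
\[
\|\nu\|_{\mathrm{TV}}\le\|x\|_{\mathrm{TV}}=\int\overline Q\,dx=\int\overline Q\,d\nu ,
\]
so (\ref{c2}) forces $\nu$ to be supported in $S$. By (\ref{c1}), the restrictions of $\cP$ to $S$ span $\C^S$, and hence $\nu=x$. This gives the lower bound for large $d$, and Theorem \ref{thm.conv} gives the upper bound for large $d$. For the finitely many other $d$, Proposition \ref{prop.small} gives $3^{-d}N\le M(d,f_c)\le N$.
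\end{IEEEproof}

\subsection{Construction of the Dual Certificate}\label{sec.constr}
As in \cite{CFG,VDHP}, the gradient of the certificate is made to vanish on the support. We use the plain Dirichlet kernel
\[
D(t)=\frac1N\sum_{k\in J}e^{2\pi\mathrm i\langle k,t\rangle}=\prod_{i=1}^d\frac{\sin\pi nt_i}{n\sin\pi t_i},
\]
and we rely on cancellation between its translates instead of summing their tails.

Let $\cH$ be the $N$-dimensional space of real polynomials in $\cP$, with inner product $\langle p,q\rangle=N\int pq$. Let $\omega^2=\pi^2(n^2-1)/3$, which is the mean of $(2\pi k_1)^2$ over $J$. Then $n\le\omega\le2n$ and $(2\pi f_c)^2\le3\omega^2$. Define $a_t\in\cH$ and $B_t:\R^d\to\cH$ by
\[
\langle p,a_t\rangle=p(t),\qquad B_t^\top p=\nabla p(t)/\omega .
\]
Thus $a_t=D(\cdot-t)$, and $a_t$ together with the columns of $B_t$ is an orthonormal family.

Let $\G\subset\T^d$ be the grid of spacing $1/(d^2n)$, so that $|\G|=Nd^{2d}$. Let $\mu$ be the uniform probability measure on $\G$. By Parseval's identity,
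\begin{equation}\label{frame}
\int a_ta_t^\top d\mu(t)=\frac1NI,\qquad\int B_tB_t^\top d\mu(t)\preceq\frac{3d}NI ,
\end{equation}
and the same holds for Lebesgue measure. Put
\[
W(t)=\prod_{i=1}^d(1+n^2t_i^2)^{-1/2},\qquad\delta=\frac{c_0}{d\log d},\qquad L=\lfloor\delta N\rfloor ,
\]
where the absolute constant $c_0\in(0,1]$ is chosen in Appendix \ref{app.prop}. In Appendices \ref{app.prop}--\ref{app.acc}, the constants $c,C$ do not depend on $c_0$, and $d$ is taken large after $c_0$ is fixed.

We build random sets $T_l\subset\G$ and symmetric operators $R_l$ on $\cH$ for $0\le l\le L$, starting from $T_0=\emptyset$ and $R_0=I$. Let $A_l:\R^{T_l}\to\cH$ be the map $A_l\alpha=\sum_s\alpha_sa_s$. To describe one step, write $R=R_l$, $A=A_l$, $b_l=100(1+l/N)$ and $U=(b_{l+1}I-AA^\top)^{-1}$. Call $t\in\G$ \emph{admissible} if
\begin{enumerate}
\item[(A1)] $W(t-s)\le d^{-8}$ for all $s\in T_l$;
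\item[(A2)] $\|B_t^\top RB_t-I\|\le1/d$ and $|B_t^\top Ra_t|\le1/d$;
\item[(A3)] $\|(R-I)a_t\|\le(\log d)^{-1/3}$;
\item[(A4)] $\|A^\top RB_t\|\le8\sqrt\delta$;
\item[(A5)] $a_t^\top Ua_t\le1/2$ and $a_t^\top U^2a_t\le(50/N)\tr U^2$.
\end{enumerate}
Set $\Xi_t(X)=XB_t(B_t^\top XB_t)^{-1}B_t^\top X$ for admissible $t$, and $\Xi_t(X)=0$ otherwise. First choose $R'$ with
\begin{equation}\label{fix}
R'=R+\int\Xi_t(R')\,d\mu(t),\qquad R\preceq R'\preceq R+\frac{24d}NI .
\end{equation}
Then draw $t$ from $\mu$, independently of the past. Add it to $T_l$ if it is admissible, and in either case put
\begin{equation}\label{update}
R_{l+1}=R'-\Xi_t(R').
\end{equation}

The subtraction in (\ref{update}) gives every polynomial in the range of $R_{l+1}$ a zero gradient at the new source. The addition in (\ref{fix}) cancels the mean of that subtraction. As a result, the effects of the $d$ gradient constraints per source accumulate as a martingale. The certificates have the form
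\[
Q_\alpha=R_LA_L\alpha=\sum_{s\in T_L}\alpha_s\,R_LD(\cdot-s),\qquad\alpha\in\C^{T_L}.
\]
The set $S$ will contain a fixed fraction of $T_L$. The other points of $T_L$ carry small coefficients, chosen for each sign pattern so as to cancel the side lobes.

\section{Conclusion and Future Directions}\label{sec.concl}
The largest support resolved by TV minimization from a cube of $N$ frequencies has order $N/(d\log d)$. For large $d$ this exceeds the size of any $1/f_c$-separated set by a factor exponential in $d$.

We have not determined the leading constant. Theorem \ref{thm.conv} shows that it is at most $1$, while our lower constant is very small. We also do not show that independent uniform points are resolvable at this density. For the square band of \cite{VDHP}, Proposition \ref{prop.small} places $M(2,f_c)/N$ between $1/4$ and $1/3$ in the limit $f_c\to\infty$. We do not know whether the square grid is asymptotically optimal there.

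\appendices
\section{Useful Lemmas}
\begin{lem}\label{lem.W}
We have $|D|\le W$ and $\|\nabla^2D\|\le Cd\omega^2W$ pointwise. Moreover, $W(t)W(t')\le W(t-t')^{1/2}$.
\end{lem}
\begin{IEEEproof}
Let $D_1$ be the one-dimensional factor of $D$, let $|s|\le1/2$, and put $y=ns$. If $|y|\ge1$, then $|D_1(s)|\le1/(2|y|)$. If $|y|\le1$, then $D_1(s)=\prod_{l\ge1,\,n\nmid l}(1-y^2/l^2)\in[0,1-y^2]$. In both cases $|D_1(s)|\le(1+y^2)^{-1/2}$.

The trivial bound and summation by parts give $|D_1^{(i)}(s)|\le Cn^i(1+y^2)^{-1/2}$ for $i=1,2$. So every entry of $\nabla^2D$ is at most $Cn^2W$ in modulus. The last claim follows from $1+(|y|+|y'|)^2\le(1+y^2)^2(1+y'^2)^2$.
\end{IEEEproof}

The next lemma is used in both halves of the paper.

\begin{lem}\label{lem.level}
Fix $a>0$, and let $m$ be either $\mu$ or Lebesgue measure. Uniformly over $s\in\T^d$ and over $p\in\cH$ with $\|p\|\le d^a$, each of the sets
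\[
\{t:W(t-s)\ge d^{-a}\},\qquad\{t:|p(t)|\ge d^{-a}\}
\]
has $m$-measure at most $d^{-(1/2-o(1))d}/N$.
\end{lem}
\begin{IEEEproof}
For $k\ge2$,
\[
\int_\R(1+y^2)^{-k/2}dy\le\int_\R(1+ky^2/2)^{-1}dy=\pi\sqrt{2/k}.
\]
A Riemann sum of the first integrand with spacing $d^{-2}$ exceeds its integral by at most $d^{-2}$. Hence $N\int W(t-s)^k\,dm(t)\le(25/k)^{d/2}$ for $2\le k\le d$. Markov's inequality with $k=d/\log d$ proves the first claim.

For the second, rescale $p$ so that $\|p\|\le1$ and the level is $\gamma=d^{-2a}$. Suppose that $s_1,\dots,s_j$ lie in the level set and that $|D(s_i-s_{i'})|<\gamma^2/2$ for $i\ne i'$. With suitable signs,
\[
j^2\gamma^2\le\Big\langle p,\sum_i\pm a_{s_i}\Big\rangle^2\le j+j^2\gamma^2/2 ,
\]
so $j\le2/\gamma^2$. For a maximal such family, the sets $\{W(\cdot-s_i)\ge\gamma^2/2\}$ cover the level set. Now apply the first claim.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop.main}}\label{app.prop}
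We use four lemmas, proved in Appendices \ref{app.def}--\ref{app.sel}. Put $\eta=d^{-3}$ and $\beta=d^{-d/3}$.

\begin{lem}\label{lem.def}
The process of Section \ref{sec.constr} is well defined, and $(R_l)$ is a martingale. At every step, $B_s^\top R_l=0$ for $s\in T_l$, and
\[
0\preceq R_l\preceq(1+24dl/N)I,\qquad\|R'\|\le2,\qquad\|A_l\|^2\le200,\qquad\tr U\le N/100 .
\]
\end{lem}

\begin{lem}\label{lem.dec}
Fix $\varphi\in\cH$ with $\|\varphi\|\le1$, a time $l\le L$, and an integer $0\le k\le11$. With probability at least $1-2\beta^{k+1}$, there are a set $\Lambda\subset T_l$ with $|\Lambda|\le k$ and a decomposition $A_l^\top R_l\varphi=y+z$ such that
\begin{itemize}
\item $|y_s-\varphi(s)|\le3(\log d)^{-1/3}$ for $s\in\Lambda$;
\item $y_s=0$ and $|\varphi(s)|\le\eta$ for $s\in T_l\setminus\Lambda$;
\item $|z|\le(4+Ck)\sqrt\delta$.
\end{itemize}
\end{lem}

\begin{lem}\label{lem.acc}
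With probability at least $4/5$, $|T_L|\ge L/2$.
\end{lem}

\begin{lem}\label{lem.sel}
Let $g$ be a standard Gaussian vector in $\R^r$. Let $K\subset\R^r$ be closed, convex and symmetric, with $\mathbb P(250g\in K)\ge e^{-r/200}$. Then there is a set $S$ of at least $r/10$ coordinates such that every $v\in[-1,1]^S$ extends to some $\alpha\in K$ with $|\alpha_s|\le1/4$ for $s\notin S$.
\end{lem}

\emph{Step 1: choosing an outcome.}
Fix a $1/4$-net of the unit sphere of $\R^d$ with at most $9^d$ elements. To each $w\in\G$ attach the test vector $a_w$ and, for every $u$ in the net, the vector representing the functional $p\mapsto\partial_u^2p(w)/(2\omega^2)$. These vectors have norm at most $1$, because the mean of $(2\pi\langle k,u\rangle)^4$ over $J$ is at most $3\omega^4$. There are at most $Nd^{3d}$ test vectors.

Call a test vector \emph{exceptional} if the conclusion of Lemma \ref{lem.dec} fails for it with $l=L$ and $k=11$. The expected number of exceptional vectors is at most $2Nd^{-d}$. By Lemma \ref{lem.acc} and Markov's inequality, some outcome has $r:=|T_L|\ge L/2$ and at most $4Nd^{-d}$ exceptional vectors. Fix this outcome and drop the index $L$.

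For $w\in\G$, let $s(w)\in T$ maximize $W(w-s)$. By (A1) and Lemma \ref{lem.W},
\begin{equation}\label{other}
W(w-s)\le d^{-2}\qquad\text{for }s\in T\setminus\{s(w)\}.
\end{equation}
Hence $|\varphi(s)|\le C/d$ for these $s$ and for every $\varphi$ attached to $w$. If $\varphi$ is not exceptional, its decomposition $A^\top R\varphi=y_\varphi+z_\varphi$ therefore satisfies $|z_\varphi|\le C\sqrt\delta$ and
\begin{equation}\label{head}
\big\|y_\varphi-\varphi(s(w))e_{s(w)}\big\|_1=o(1),
\end{equation}
where $e_s$ is a coordinate vector. If $\varphi$ is exceptional, define $y_\varphi=\varphi(s(w))e_{s(w)}$ and $z_\varphi=A^\top R\varphi-y_\varphi$. Then (\ref{head}) is trivial and $|z_\varphi|\le C$.

\emph{Step 2: choosing $S$.}
Let
\[
K=\{\alpha\in\R^T:|\langle\alpha,z_\varphi\rangle|\le10^{-3}\text{ for all test vectors }\varphi\}.
\]
\v Sid\'ak's lemma \cite{Sidak} states that the centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. We use it as in the partial coloring method \cite{Gian}.

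If $\varphi$ is not exceptional, then $250g$ misses its slab with probability at most $2e^{-c/\delta}$. Fix $c_0$ so small that this is at most $2d^{-4d}$. An exceptional slab contains $250g$ with probability at least $c$. Therefore
\[
\mathbb P(250g\in K)\ge\exp(-CNd^{-d})\ge e^{-r/200}.
\]
Lemma \ref{lem.sel} gives a set $S\subset T$ with $|S|\ge L/20$, which is the required size.

\emph{Step 3: comparing $Q_\alpha$ with one kernel.}
For $w\notin\G$, put $s(w)=s(w')$, where $w'$ is a nearest grid point. Since $W(t)\ge e^{-n^2|t|^2/2}$, (\ref{other}) implies
\begin{equation}\label{ball}
s(w)=s\qquad\text{whenever }s\in T\text{ and }\omega|w-s|\le1 .
\end{equation}
For $\alpha\in\C^T$, let $F_s=Q_\alpha-\alpha_sD(\cdot-s)$ and define the seminorm
\[
\mathcal E(\alpha)=\sup_{w\in\T^d,\ |u|=1}\max\big\{|F_{s(w)}(w)|,\ \omega^{-2}|(\partial_u^2F_{s(w)})(w)|\big\}.
\]
We claim that $\mathcal E(\alpha)\le1/200$ for $\alpha\in K\cap[-1,1]^T$.

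Indeed, $\langle Q_\alpha,\varphi\rangle=\langle\alpha,y_\varphi\rangle+\langle\alpha,z_\varphi\rangle$. So by (\ref{head}), both terms in the maximum are at most $0.002+o(1)$ when $w\in\G$ and $u$ is in the net. Passing from the net to all $u$ at most doubles this bound.

Next, Bernstein's inequality gives $|p(w)-p(w')|\le(2/d)\|p\|_\infty$ for $p\in\cP$, and so $\|p\|_\infty\le2\max_\G|p|$. The polynomials $D$ and $\omega^{-2}\partial_u^2D$ are bounded by $1$. Hence $Q_\alpha$ and $\omega^{-2}\partial_u^2Q_\alpha$ are bounded by $2$ on $\G$ and by $4$ everywhere. Moving from $w'$ to $w$ thus costs $O(1/d)$, and the claim follows.

\emph{Step 4: exact interpolation.}
Apply Lemma \ref{lem.sel} and Step 3 to real and imaginary parts. Every $v\in\C^S$ then extends to some $\alpha\in\C^T$ with $|\alpha_s|\le\|v\|_\infty/2$ off $S$ and $\mathcal E(\alpha)\le\|v\|_\infty/100$. By (\ref{ball}), the residual $v-Q_\alpha|_S$ has sup norm at most $\|v\|_\infty/100$.

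Start with a unimodular $v$, repeat this on the successive residuals, and sum the resulting vectors. We obtain $\alpha$ such that $Q:=Q_\alpha$ satisfies (\ref{c1}) and
\[
\mathcal E(\alpha)\le\tfrac1{99},\qquad|\alpha_s-v_s|\le\tfrac1{99}\ \ (s\in S),\qquad|\alpha_s|\le\tfrac{50}{99}\ \ (s\notin S).
\]

To verify (\ref{c2}) at a point $w$, put $s=s(w)$ and $\rho=\omega|w-s|$. Lemma \ref{lem.W} gives
\[
|D(w-s)|\le(1+\rho^2/4)^{-1/2}\le1-\tfrac1{10}\min\{1,\rho^2\}.
\]
If $s\notin S$, then $|Q(w)|\le51/99$. If $s\in S$ and $\rho\ge1$, then $|Q(w)|\le91/99$.

Finally, let $s\in S$ and $\rho<1$. By Lemma \ref{lem.def}, $\nabla F_s(s)=0$. Taylor's formula and (\ref{ball}) give $|F_s(w)-(v_s-\alpha_s)|\le\rho^2/198$. Since $|1-D(w-s)|\le\rho^2/2$, it follows that $|Q(w)-v_sD(w-s)|\le\rho^2/99$. Thus $|Q(w)|\le1-\rho^2/10+\rho^2/99$. In all three cases (\ref{c2}) holds.\hfill\IEEEQED

\section{Proof of Lemma \ref{lem.def}}\label{app.def}
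We argue by induction on $l$. Consider the compact convex set of symmetric operators $X$ with $R\preceq X\preceq R+(24d/N)I$ and $B_s^\top X=0$ for all $s\in T_l$. It contains $R$. Its elements satisfy $\|X\|\le1+24d\delta\le2$, and (A2) gives $B_t^\top XB_t\succeq I/2$ for admissible $t$. By (\ref{frame}),
\[
0\preceq\int\Xi_t(X)\,d\mu\preceq\frac{6d}NX^2\preceq\frac{24d}NI .
\]
So the continuous map $X\mapsto R+\int\Xi_t(X)\,d\mu$ preserves this set. Brouwer's theorem gives a solution $R'$ of (\ref{fix}) in the set. We fix one for each of the finitely many histories.

We have $0\preceq\Xi_t(R')\preceq R'$ and $B_s^\top\Xi_t(R')=0$ for $s\in T_l$. For admissible $t$ we also have $B_t^\top\Xi_t(R')=B_t^\top R'$. This proves the claims on $R_{l+1}$, and (\ref{fix}) is the martingale property.

The remaining bounds use the barrier argument of Batson, Spielman and Srivastava \cite{BSS}. Assume that $AA^\top\prec b_lI$ and $\tr(b_lI-AA^\top)^{-1}\le N/100$, as is the case for $l=0$. Raising $b_l$ to $b_{l+1}$ lowers the trace by at least $(100/N)\tr U^2$. If $t$ is admissible, then $a_t^\top Ua_t<1$, so $AA^\top+a_ta_t^\top\prec b_{l+1}I$. By the Sherman--Morrison formula and (A5), adding $a_ta_t^\top$ raises the trace by
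\[
\frac{a_t^\top U^2a_t}{1-a_t^\top Ua_t}\le\frac{100}N\tr U^2 .
\]
Both assumptions therefore persist, and $b_l\le200$.\hfill\IEEEQED

\section{Proof of Lemma \ref{lem.dec}}\label{app.dec}
Consider one step and put $q=R'\varphi$. This polynomial is determined before the draw, and $\|q\|\le2$. Since $\|R'-R\|\le24d\,3^{-d}$, an admissible $t$ satisfies (A2)--(A4) with $R'$ in place of $R$ and with doubled right-hand sides. In particular, $M_t=B_t^\top R'B_t$ has $\|M_t^{-1}\|\le2$.

During the step, the old coordinates of $A^\top R\varphi$ change by $\int\xi\,d\mu-\xi_t$, and an admissible draw adds a new coordinate $\zeta_t$. Here
\[
\xi_t=A^\top R'B_tM_t^{-1}B_t^\top q,\qquad\zeta_t=q(t)-a_t^\top R'B_tM_t^{-1}B_t^\top q
\]
for admissible $t$, and we set $\xi_t=0$ and $\zeta_t=0$ otherwise. For admissible $t$, conditions (A2)--(A4) give
\begin{equation}\label{inc}
|\xi_t|\le C\sqrt\delta\,|B_t^\top q|,\qquad|\zeta_t-q(t)|\le\frac4d|B_t^\top q|,\qquad|\zeta_t-\varphi(t)|\le3(\log d)^{-1/3}.
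\end{equation}

\emph{Large draws.} Call $t$ \emph{large} if one of $|\varphi(t)|$, $|q(t)|$, $|B_t^\top q|$ exceeds $\eta$. Apply Lemma \ref{lem.level} to $\varphi$, to $q$, and to the $d$ polynomials $\partial_iq/\omega$. It shows that the conditional probability of a large draw is at most $\beta/N$. So more than $k$ large draws occur with probability at most $L^{k+1}(\beta/N)^{k+1}\le\beta^{k+1}$.

Let $\Lambda$ be the set of admissible large draws. Let $y$ have the entries $\zeta_t$ on $\Lambda$ and zero elsewhere. The first two assertions of the lemma then hold, and it remains to bound $z=A_l^\top R_l\varphi-y$.

\emph{The other draws.} Let $\hat\xi_t,\hat\zeta_t$ equal $\xi_t,\zeta_t$ when $t$ is not large, and zero otherwise. Put $\tilde\xi_t=\hat\xi_t-\int\hat\xi\,d\mu$. Define a vector $z'$, initially empty, as follows: at each step subtract $\tilde\xi_t$ from it, and append the coordinate $\hat\zeta_t$ if $t$ is admissible. If there are at most $k$ large draws, then (\ref{inc}) gives
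\begin{equation}\label{zz}
|z-z'|\le C\sqrt\delta\,(k+\beta).
\end{equation}

The increment of $|z'|^2$ is $\Delta=-2\langle z',\tilde\xi_t\rangle+|\tilde\xi_t|^2+\hat\zeta_t^2$. While $|z'|\le1$, the polynomial $p=R'Az'$ has norm at most $C$, and
\[
|\langle z',\hat\xi_t\rangle|\le2\eta\,|B_t^\top p| .
\]
By (\ref{frame}) and (\ref{inc}),
\[
\int|\tilde\xi|^2d\mu\le\frac{C\delta d}N=\frac{o(1)}N,\qquad\int\hat\zeta^2d\mu\le\frac{4+o(1)}N .
\]
Also $|\tilde\xi_t|,|\hat\zeta_t|\le C\eta$. Hence, conditionally on the past and while $|z'|\le1$,
\[
|\Delta|\le C\eta,\qquad\E\Delta\le5/N,\qquad\E\Delta^2\le C\eta^2d/N .
\]
It follows that $\E e^{\Delta/\eta}\le1+5/(\eta N)+Cd/N\le e^{6/(\eta N)}$.

Stop the process when $|z'|^2$ first exceeds $9\delta$. By Markov's inequality, this happens within $L$ steps with probability at most
\[
e^{-3\delta/\eta}=e^{-3c_0d^2/\log d}\le\beta^{k+1}.
\]
Otherwise $|z'|\le3\sqrt\delta$, and (\ref{zz}) completes the proof.\hfill\IEEEQED

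\section{Proof of Lemma \ref{lem.acc}}\label{app.acc}
Fix a step. The draw $t$ is independent of the current state. We bound the probability, over both, that each condition fails.

Condition (A1) fails with probability $o(1)$, by Lemma \ref{lem.level} and $|T_l|\le N$.

For (A2), fix unit vectors $\varphi,\varphi'\in\cH$. Up to sign, an increment of the martingale $\langle\varphi,R_l\varphi'\rangle$ is the centered version of $\langle\varphi,\Xi_t(R')\varphi'\rangle$. This last quantity is at most $2|B_t^\top R'\varphi|\,|B_t^\top R'\varphi'|$ in modulus. Separate the draws that are large for $\varphi$, as in Appendix \ref{app.dec}, and use (\ref{frame}) on the others. This bounds the conditional variance by $C(\eta^2d+\beta)/N$. Hence $\E\langle\varphi,(R_l-I)\varphi'\rangle^2\le C\eta^2$. Now condition on the current draw $t$ and sum over all pairs taken from $a_t$ and the columns of $B_t$. By Markov's inequality, (A2) fails with probability at most $Cd^4\eta^2=o(1)$.

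For (A3), put $\kappa=24d\delta\le24/\log d$. We have $R^2\preceq(1+\kappa)R$ and $\E R=I$. So
\[
\E\|(R-I)a_t\|^2=N^{-1}\E\tr(R-I)^2\le\kappa ,
\]
and (A3) fails with probability $o(1)$.

For (A4), condition on $t$. Apply Lemma \ref{lem.dec} with $k=0$ to the vectors $B_tu$, where $u$ ranges over a $1/2$-net of the unit sphere with at most $5^d$ elements. The failure probability is at most $2\cdot5^d\beta=o(1)$.

Condition (A5) fails with probability at most $2/100+1/50$, by (\ref{frame}), Markov's inequality and $\tr U\le N/100$.

Altogether $\E(L-|T_L|)\le L/10$, and Markov's inequality proves the lemma.\hfill\IEEEQED

\section{Proof of Lemma \ref{lem.sel}}\label{app.sel}
The lemma is a volumetric relative of the Sauer--Shelah lemma and of results on cubes in coordinate projections \cite{RV}. We give a direct proof, because we also need the unselected coordinates to be small.

Let $\gamma$ be the law of $250g$, and let $\Omega=[-25,25]^r$. By symmetry of $K$, for $y\in\Omega$,
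\[
\gamma(K-y)\ge e^{-|y|^2/(2\cdot250^2)}\gamma(K)\ge e^{-r/100}.
\]
Fubini's theorem gives $\int\operatorname{vol}(K\cap(w+\Omega))\,d\gamma(w)=\int_\Omega\gamma(K-y)\,dy$. So some set $K_0=K\cap(w+\Omega)$ has volume at least $50^re^{-r/100}$.

Include each coordinate in $S$ independently with probability $1/5$. Define compact convex sets
\[
K_j=\begin{cases}\{y:y+[-1,1]e_j\subset K_{j-1}\},&j\in S,\\ K_{j-1}+[-\frac14,\frac14]e_j,&j\notin S.\end{cases}
\]
A nonempty fiber in the direction $e_j$ loses length at most $2$ in the first case and gains length $1/2$ in the second. Hence $\E\operatorname{vol}K_r\ge\operatorname{vol}K_0$.

The set $K_r$ lies in a cube of side $50.5$, so it is nonempty with probability at least $e^{-r/50}$. Chernoff's bound gives $\mathbb P(|S|<r/10)\le e^{-r/40}$. Thus some $S$ with $|S|\ge r/10$ has $K_r\ne\emptyset$.

By induction on $j$,
\[
K_r+\sum_{j\in S}[-1,1]e_j\ \subset\ K+\sum_{j\notin S}[-\tfrac14,\tfrac14]e_j .
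\]
Take $y\in K_r$ and $v\in[-1,1]^S$. Write $y\pm v=\alpha^\pm+h^\pm$, where $\alpha^\pm\in K$ and $h^\pm$ lies in the last sum. Then $\alpha=(\alpha^+-\alpha^-)/2$ has the required properties.\hfill\IEEEQED

\section{Proof of Theorem \ref{thm.conv}}\label{app.conv}
By Section \ref{sec.form}, it suffices to bound the probability that $v$ is interpolated by some $Q\in\cH$ with $\|Q\|_\infty\le1$. This property passes to subsets, so we may assume $r:=|T|=\lceil(1+\varepsilon)N/(d\log d)\rceil$. Put
\[
\Phi(v)=\max\Big\{\sum_{s\in T}v_sQ(s):Q\in\cH,\ \|Q\|_\infty\le1\Big\}.
\]
We will prove
\begin{equation}\label{goal}
\E\Phi\le\big((1+\varepsilon)^{-1/2}+o(1)\big)r .
\end{equation}
For large $d$, the right side is at most $(1-\varepsilon/5)r$. Flipping one sign changes $\Phi$ by at most $2$. The bounded differences inequality then gives $\mathbb P(\Phi=r)\le e^{-\varepsilon^2r/50}$, which is the theorem.

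In this appendix we set $\delta=r/N$, $\eta=d^{-10}$ and $A\alpha=\sum_{s\in T}\alpha_sa_s$. We choose maximizers $Q_v$ so that $Q_{-v}=-Q_v$.

\emph{Step 1: removing degenerate parts.}
Let $P$ be the spectral projection of $A^\top A$ for the eigenvalues at most $d$. Since $\tr A^\top A=r$, the rank of $I-P$ is at most $r/d$. Hence $\E\|(I-P)v\|_1\le r/\sqrt d$.

Put $h(t)=PA^\top a_t\in\R^T$ and $\sigma(t)=|h(t)|$. Then $\sigma\le\sqrt d$ and $\int\sigma^2\le\delta$. For every unit vector $b\in\R^T$,
\begin{equation}\label{bessel}
\langle b,h(\cdot)\rangle=APb\in\cH\quad\text{has norm at most }\sqrt d .
\end{equation}
Let $G$ be the set where $\sigma\ge d^{-2}$ and $\|h\|_\infty\le\eta\sigma$. Lemma \ref{lem.level}, applied to the $r$ coordinates of $h$, gives $\int_{G^c}\sigma\le d^{-2}+d^{-d/3}=o(\delta)$.

Put $b(t)=h(t)/\sigma(t)$ on $G$. We have $\Phi(v)\le\langle Q_v,APv\rangle+\|(I-P)v\|_1$ and $\E|\langle h(t),v\rangle|\le\sigma(t)$. Therefore
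\begin{equation}\label{lin}
\E\Phi\le N\int_G\sigma(t)\,\E\big[Q_v(t)\langle b(t),v\rangle\big]\,dt+o(r).
\end{equation}

\emph{Step 2: testing against Riesz products.}
Define the odd polynomial
\[
\psi(\lambda)=\int_G\sigma(t)\,\E\Big[Q_v(t)\prod_{s\in T}\big(1+\lambda v_sb_s(t)\big)\Big]dt=\sum_k\psi_k\lambda^k .
\]
The integral in (\ref{lin}) equals $\psi_1$, and $|\psi_1|\le\sqrt\delta$. From now on, let $|\lambda|\le d^3$ and $y=\operatorname{Im}\lambda$. The inequality $\sqrt{a^2+a'^2}\le a+a'^2/(2a)$, valid for $a>0$, gives
\[
\E|1+\lambda v_sb_s|\le1+\frac{y^2b_s^2}{2(1-d^3\eta)} .
\]
By independence and $|b(t)|=1$,
\begin{equation}\label{growth}
|\psi(\lambda)|\le(1+o(1))\sqrt\delta\,e^{y^2/2}.
\end{equation}

\emph{Step 3: the higher coefficients are small.}
Let $e_k$ now denote the $k$th elementary symmetric polynomial. The orthogonal projection of $L^2(\T^d)$ onto $\cP$ has kernel $ND(t-t')$, and $\int Q_v^2\le1$. The Cauchy--Schwarz inequality and the orthogonality of the monomials in $v$ give
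\begin{equation}\label{coef}
\psi_k^2\le N\iint_{G\times G}D(t-t')\,\sigma(t)\sigma(t')\,e_k(\theta)\,dt\,dt',\qquad\theta_s=b_s(t)b_s(t').
\end{equation}
Note that $\|\theta\|_1\le1$ and $|\theta|\le\eta$. Put $\rho=\sum_s\theta_s$, and let $k\ge3$.

First consider the pairs with $|\rho|>\eta$. They satisfy $|\langle b(t),h(t')\rangle|>\eta d^{-2}$, and $|e_k(\theta)|\le1/k!$. By (\ref{bessel}) and Lemma \ref{lem.level}, they contribute at most $e^{-H}/k!$ to (\ref{coef}), where
\[
H=(\tfrac12-o(1))\,d\log d
\]
does not depend on $k$.

For the other pairs, put $\tau=|\rho|+|\theta|\le2\eta$. For complex $\zeta$,
\[
\Big|\prod_s(1+\zeta\theta_s)\Big|\le\exp\big(|\zeta||\rho|+|\zeta|^2|\theta|^2/2\big).
\]
Cauchy's estimate on the circle $|\zeta|=1/\tau$ gives $|e_k(\theta)|\le3\tau^k$. By (\ref{bessel}) and $\sigma\ge d^{-2}$,
\[
N\iint_{G\times G}\rho^2\le d^5,\qquad N\iint_{G\times G}|\theta|^2=N\sum_s\Big(\int_Gb_s^2\Big)^2\le d^{10}.
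\]
So $N\iint\tau^4\le N\iint\tau^2\le4d^{10}$ over these pairs. Parseval's identity gives
\[
N\int D^4=\Big(\frac{2n^2+1}{3n^2}\Big)^d\le\Big(\frac{19}{27}\Big)^d .
\]
By H\"older's inequality, these pairs contribute at most
\[
3d\,(2\eta)^{k-3}\,N\iint|D|\tau^3\le e^{-cd}(2\eta)^{k-3}.
\]

We conclude that $|\psi_k|\le e^{-H/2}/\sqrt{k!}+e^{-cd}(2\eta)^{(k-3)/2}$ for $k\ge3$. Split each such $\psi_k$ into two numbers bounded by these two terms. On $|\lambda|\le d^3$ this gives
\begin{equation}\label{split}
\psi(\lambda)=\psi_1\lambda+\chi(\lambda)+O(e^{-cd}),
\end{equation}
where $\chi=\sum_{k\ge3}\chi_k\lambda^k$ is a polynomial with $|\chi_k|\le e^{-H/2}/\sqrt{k!}$.

\emph{Step 4: $\psi$ is almost linear on a long interval.}
The Cauchy--Schwarz inequality gives $\sum_{k\ge2}|\lambda|^k/\sqrt{k!}\le|\lambda|^2e^{|\lambda|^2/2}$. This yields the first bound below, and (\ref{growth}) with (\ref{split}) yields the second:
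\begin{equation}\label{two}
|\chi(\lambda)|\le d^6e^{(|\lambda|^2-H)/2},\qquad|\chi(\lambda)|\le d^6e^{y^2/2}.
\end{equation}
Let $X=\sqrt{2H}$. On the rectangle $X/2\le\operatorname{Re}\lambda\le X$, $|y|\le d^2$, consider
\[
F(\lambda)=\chi(\lambda)\exp\big((\tfrac12+\tfrac1d)(\lambda-X)^2\big).
\]
On the left side, the first bound in (\ref{two}) gives $|F|\le d^6e^{X^2/(4d)}\le d^7$. The second bound gives $|F|\le d^6$ on the right side, and $|F|\le d^6e^{X^2-d^3}$ on the horizontal sides. By the maximum principle, $|F|\le d^7$ on the whole rectangle.

At $\lambda_0=X-d^{1/4}$ we obtain $|\chi(\lambda_0)|\le d^7e^{-\sqrt d/2}=o(\sqrt\delta)$. Now (\ref{growth}) and (\ref{split}) give $\psi_1\lambda_0\le(1+o(1))\sqrt\delta$. Since $\lambda_0=(1-o(1))\sqrt{d\log d}$,
\[
N\psi_1\le\frac{(1+o(1))\,r}{\sqrt{\delta\,d\log d}}\le\frac{(1+o(1))\,r}{\sqrt{1+\varepsilon}} .
\]
Together with (\ref{lin}), this proves (\ref{goal}).\hfill\IEEEQED

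\section{Proof of Proposition \ref{prop.small}}\label{app.small}
Let $F$ be the Fej\'er kernel of degree $f_c$, normalized by $F(0)=1$. Its translates by the multiples of $1/(f_c+1)$ sum to $1$, and it vanishes exactly at the nonzero multiples. Let $T=\{1,\dots,f_c\}^d/(f_c+1)$, and let $v$ be unimodular. The polynomial $Q(t)=\sum_{s\in T}v_s\prod_iF(t_i-s_i)$ interpolates $v$, and $|Q(t)|\le\prod_i(1-F(t_i))<1$ off $T$. As in the proof of Theorem \ref{thm.main}, $T$ is resolvable.

Conversely, let $T$ be resolvable, with $|T|=r$. The real certificates of the real sign patterns have zero gradient on $T$. As in \cite[Lemma 5]{FD}, linear combinations of them give, for each $s\in T$, a polynomial $p_s\in\cP$ that equals $1$ at $s$, vanishes on $T\setminus\{s\}$, and has zero gradient on $T$.

Let $Z$ be the space of all $(u_s)\in(\C^d)^T$ for which the functional $p\mapsto\sum_su_s\cdot\nabla p(s)$ vanishes on $\cP$. The map sending $p\in\cP$ to its values and gradients on $T$ has rank $r+dr-\dim Z$, and this rank is at most $N$.

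The space $\cP^+=\cP+\sum_ie^{2\pi\mathrm it_i}\cP$ has dimension $N+dn^{d-1}$. If the functional of some $u\in Z$ vanishes on $\cP^+$, then testing it on the polynomials $e^{2\pi\mathrm it_i}p_s$ shows that $u=0$. Hence $\dim Z\le dn^{d-1}$, and so $(d+1)r\le N+dn^{d-1}$.\hfill\IEEEQED

\end{document}
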